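# Copositivity and sums of quadratic ratios: the exact tensor order of a conic formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing one ratio of quadratic functions over a polytope is a linear problem over the completely positive matrices. We determine what happens for a sum of ratios. Fix a polytope of dimension at least seven and positive denominators of degree at most two. Consider exact conic formulations whose feasible set is independent of the quadratic numerators and whose objective is linear in them. The least order of completely positive and copositive tensors that allows such a formulation is $\min\{\delta,4\}$. Here $\delta$ is the degree of the least common multiple of the denominators, homogenized to quadratic forms.

We also classify compact semialgebraic side constraints for one ratio. Finite unions of polytopes preserve order two. Every other set forces order four, once suitable linear constraints and four bounded variables are added. The lower bounds hold for cones of any size and exclude arbitrarily accurate approximations of bounded size.

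## 1 Introduction

Copositive optimization turns nonconvex problems into linear problems over a convex cone. Burer [7] did this for quadratic problems with linear, binary and complementarity constraints. Amaral, Bomze and Júdice [2] did it for the Constrained Fractional Quadratic Problem (CFQP), the minimization of a ratio of quadratic functions over a polytope. In their formulation, the polytope and the denominator determine the conic feasible set. The numerator appears only in the linear objective.

Many fractional models go slightly beyond the CFQP. Sums of ratios are a classical topic [17]. For instance, adding a Tikhonov penalty to a total least squares objective gives the two denominators $1$ and $1+\|x\|^2$ [4]. Imposing the regularization as a bound gives a curved constraint instead. Whether general quadratic constraints can be handled by completely positive programs was raised in the survey [11].

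Existing approaches to such problems use relaxations [1, 6] or change the cone. Burer and Dong [8] use generalized completely positive cones. Peña, Vera and Zuluaga [16] use completely positive tensors; see also [9]. These constructions do not show whether a change of cone is necessary, or which tensor order is needed when arbitrarily many auxiliary variables are allowed.

Impossibility results are available for semidefinite formulations. Scheiderer [18] showed that some convex semialgebraic sets are not spectrahedral shadows. Bodirsky, Kummer and Thom [5] proved this for the copositive cone of size five; see [14] for an extension. Their obstruction is that the Horn form is not a sum of squares, even with fractional exponents. This is no obstacle to a copositive formulation, since the Horn form is copositive.

### 1.1 Contributions of the paper

We determine the least tensor order for every sum of quadratic ratios over every polytope of dimension at least seven (Theorem 2). The denominators are fixed and positive, and the numerators are arbitrary. The order is $\min\{\delta,4\}$, with $\delta$ as in the abstract. Some cases are listed below.

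| Denominators | Least order |
|---|---|
| all proportional (the CFQP) | 2 |
| two affine, not proportional | 3 |
| three or more affine, pairwise not proportional | 4 |
| two whose homogenizations are coprime | 4 |

In these dimensions, therefore, the theorem of [2] extends to no second denominator other than a multiple of the first. It also follows that orders two, three and four have strictly increasing expressive power (Corollary 1).

Theorem 3 gives the corresponding classification of compact semialgebraic side constraints. Those compatible with matrix cones, under all bounded linear constraints, are exactly the finite unions of polytopes. Cubic tensors add no further ones. Theorem 4 turns the impossibility results into size bounds for approximate formulations of problems with rational data.

The constructions giving the upper bounds are essentially known [2, 16]. Our contribution is the matching lower bounds, which use no complexity assumption. We borrow three ideas:

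- the passage from lifts to factorizations [13];
- the local analysis of semialgebraic factorizations [12, 18];
- the use of infinitesimal scalings and the Horn form [5].

The new tools are a necessary condition for formulations of order at most three (Theorem 1) and two polynomials that violate it.

### 1.2 Outline of the paper

Section 2 defines the problems and gives the formulations. Section 3 proves the necessary condition. Section 4 treats sums of ratios. Section 5 treats side constraints and approximation, and Section 6 concludes.

### 1.3 Notation, tensor cones and duality

We write $e_j$ for the unit vectors, $e$ for the all-ones vector and $\mathbb R^m_{++}$ for the open positive orthant. The set $\mathbb N$ contains zero.

The *copositive cone* $\mathcal C_{N,d}$ consists of the forms of degree $d$ that are nonnegative on $\mathbb R^N_+$. Its dual under the pairing $\langle R,v^{\otimes d}\rangle=R(v)$ is the *completely positive cone*
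$$\mathcal C^*_{N,d}=\operatorname{cone}\{v^{\otimes d}:v\in\mathbb R^N_+\}.$$
Both are closed and semialgebraic. For $d=2$ they are the usual matrix cones. We allow constraints of both types, and put
$$\mathcal K_{N,d}=\mathcal C^*_{N,d}\times\mathcal C_{N,d}.$$

This cone also accounts for products and for lower orders. A product of completely positive cones of orders at most $d$ is a linear image of some $\mathcal C^*_{N,d}$: take diagonal blocks and contract with $e$. Dually, a product of copositive cones of orders at most $d$ is a linear section of some $\mathcal C_{N,d}$. Free, nonnegative and positive-semidefinite variables are obtained as linear images of completely positive ones.

We use standard facts of semialgebraic geometry [3, 10]: quantifier elimination, generic continuity, the finiteness theorem for closed sets, and partitions into connected analytic manifolds. We also use *semialgebraic choice*: every semialgebraic family of nonempty sets has a semialgebraic selection.

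## 2 The Multi-Ratio Quadratic Problem

### 2.1 Problem formulation and model assumptions

Let $\mathcal T\subset\mathbb R^n$ be a polytope. Working in its affine hull, we assume that it has dimension $n$. Let $p_1,\dots,p_k$ be polynomials of degree at most two that are positive on $\mathcal T$. The Multi-Ratio Quadratic Problem (MRQP) is
$$\min\Big\{\sum_{i=1}^k\frac{q_i(x)}{p_i(x)}:x\in\mathcal T\Big\},\tag{1}$$
where the $q_i$ range over the space $\mathcal Q$ of polynomials of degree at most two. Put
$$\bar p_i(x_0,x)=x_0^2\,p_i(x/x_0),\qquad \delta=\deg\operatorname{lcm}(\bar p_1,\dots,\bar p_k).$$
Forms in $(x_0,x)$ are evaluated on $\mathcal T$ by setting $x_0=1$.

More generally, a *problem* consists of a nonempty compact semialgebraic set $\mathcal X$ and a continuous semialgebraic map $f:\mathcal X\to\mathbb R^D$. Its *objectives* are the functions $c^\top f$, with optimal values $\psi(c)=\min_{\mathcal X}c^\top f$. In (1), the vector $c$ lists the coefficients of the numerators.

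**Definition 1** A *formulation* of order $d$, size $N$ and error $\eta$ consists of a set $\mathcal F=\{Z\in\mathcal K_{N,d}:\mathcal AZ=b\}$, with $\mathcal A$ linear, and a linear map $\pi$ such that
$$\Big|\inf_{Z\in\mathcal F}c^\top\pi Z-\psi(c)\Big|\le\eta\|c\|\quad\text{for all }c.\tag{2}$$
It is *exact* if $\eta=0$. The *order of the problem* is the least $d\ge2$ for which an exact formulation exists. The problem is *$d$-approximable* if, for some $N$, it has formulations of order $d$, size $N$ and arbitrarily small error.

By comparison of support functions, (2) says that $\pi(\mathcal F)$ is within Hausdorff distance $\eta$ of $\operatorname{conv}f(\mathcal X)$. A problem that is not $d$-approximable has order greater than $d$.

**Lemma 1** *Suppose that a problem is $d$-approximable. Let $\mathcal X_0\ne\emptyset$ be the zero set of a nonnegative objective $c_0^\top f$. Then the restriction of the problem to $\mathcal X_0$ is $d$-approximable.*

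Proof. To a formulation of error $\eta>0$, add the constraint $c_0^\top\pi Z\le2\eta\|c_0\|$. This needs one slack variable. Every point of $\operatorname{conv}f(\mathcal X_0)$ is within $2\eta$ of the new image. As $\eta\to0$ these images stay bounded. Their accumulation points lie in the face of $\operatorname{conv}f(\mathcal X)$ on which $c_0$ vanishes, and this face is $\operatorname{conv}f(\mathcal X_0)$. □

### 2.2 Completely positive formulations

We include the upper bounds for completeness; compare [2, 16].

**Proposition 1**

*(a) The MRQP has an exact formulation over $\mathcal C^*_{N,\delta}$, where $N$ is the number of vertices of $\mathcal T$.*

*(b) One quadratic ratio with a fixed positive denominator, over a nonempty finite union of polytopes, has order two.*

*(c) Every problem has order at most four.*

Proof. (a) The least common multiple $\bar p$ has no zero on $\mathcal T$, so we may take it positive there. Each objective is $G/\bar p$, where the form $G$ has degree $\delta$ and is linear in $c$. Let $E$ have the columns $(1,b)$ for the vertices $b$ of $\mathcal T$. Then
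$$\psi(c)=\min\{\langle G\circ E,X\rangle:\langle\bar p\circ E,X\rangle=1,\ X\in\mathcal C^*_{N,\delta}\}.$$
Indeed, for a feasible $X=\sum v_i^{\otimes\delta}$ with $v_i\ne0$, the numbers $\bar p(Ev_i)$ are positive and sum to one. The value of $X$ is the corresponding weighted mean of objective values on $\mathcal T$. Conversely, every point of $\mathcal T$ gives a feasible tensor of rank one with the same value.

(b) Use one block as in (a) for each polytope, with one normalization for the sum of the blocks.

(c) The compact set $f(\mathcal X)$ is a finite union of basic closed sets. With squared slack variables, it is the projection of a compact real algebraic set. Introducing monomials as new variables makes the equations quadratic. After an affine embedding in a standard simplex and homogenization,
$$f(\mathcal X)=\{\Pi v:v\ge0,\ e^\top v=1,\ Q_i(v)=0\text{ for all }i\},$$
with $\Pi$ linear and the $Q_i$ quadratic forms. On $\mathcal C^*_{N,4}$ impose $\langle\sum Q_i^2,X\rangle=0$ and $\langle(e^\top v)^4,X\rangle=1$. The linear map defined by $\pi(v^{\otimes4})=(e^\top v)^3\Pi v$ sends this set onto $\operatorname{conv}f(\mathcal X)$. □

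## 3 Copositivity and limits of formulations

We shall magnify a problem near a point, at a different rate in each coordinate. A formulation of order at most three leaves an algebraic certificate in the limit.

### 3.1 Expansions along generic paths

Fix $a\in\mathbb R^m_{++}$ with $1,a_1,\dots,a_m$ linearly independent over $\mathbb Q$. Such vectors are dense in $\mathbb R^m_{++}$. For $t_0,s\in\mathbb R$ and $z\in\mathbb R^m_{++}$, define the path
$$\gamma_{s,z}(\varepsilon)=(t_0+\varepsilon s,\ \varepsilon^{a_1}z_1,\dots,\varepsilon^{a_m}z_m,\ \varepsilon),\qquad\varepsilon\searrow0,$$
in the space $\mathbb R^{m+2}$ with coordinates $(t,y,\varepsilon)$. We write $\gamma=\gamma_{0,e}$.

A *monomial* in $(s,z)$ means $s^iz^\alpha$ with $i\in\mathbb N$ and $\alpha\in\mathbb Q^m$. It is *$s$-free* if $i=0$. A *fractional polynomial* is a finite real combination of $s$-free monomials.

In Lemmas 2 and 3, $\mathbb F$ is a subfield of $\mathbb R$ and $t_0$ is transcendental over $\mathbb F$. The first of these lemmas is a form of the Abhyankar–Jung theorem [15].

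**Lemma 2** *Let $v:\mathbb R^{m+2}\to\mathbb R$ be semialgebraic and defined over $\mathbb F$. Either $v$ eventually vanishes on every path, or there are $\kappa\ne0$, $\alpha\in\mathbb Q^m$ and $\theta\in a^\top\alpha+\mathbb Q$ with the following property. For every $M$ there is a finite expansion*
$$v(\gamma_{s,z}(\varepsilon))=\kappa z^\alpha\varepsilon^\theta+\sum_j\kappa_js^{i_j}z^{\alpha_j}\varepsilon^{\theta_j}+O(\varepsilon^M),\qquad\theta_j>\theta,\tag{3}$$
*valid for each fixed $(s,z)$, with coefficients and exponents independent of $(s,z)$.*

*In particular, if $v$ is bounded along one path, then it converges along all paths to the same limit.*

Proof. The function $v$ is continuous off the zero set of a nonzero polynomial $\Delta$ over $\mathbb F$. Its graph lies in the zero set of a squarefree polynomial $P$ over $\mathbb F$. Remove the factor $v$ from $P$, if present, and call the result $P_1$. Consider $\Delta$ and the constant coefficient of $P_1$ with respect to $v$. If $P_1$ has positive degree in $v$, consider also its leading coefficient and its discriminant. These are nonzero polynomials in $\mathbb F[t][y,\varepsilon]$.

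Give $y^\alpha\varepsilon^j$ the weight $a^\top\alpha+j$. Each of our polynomials has a unique term of least weight. The coefficient of this term lies in $\mathbb F[t]$, so it does not vanish at $t_0$. Subtracting the exponent of this term from the other exponents gives finitely many vectors of positive weight.

Choose a rational basis of $\mathbb R^{m+1}$ that has $(a,1)$ as a positive combination. Take its members so close to $(a,1)$ that they have positive inner product with all these vectors. The dual basis, divided by a suitable integer, gives the exponents of monomials $\mu_0,\dots,\mu_m$ in $(y,\varepsilon)$ of positive weight. The variables $y_j,\varepsilon$ are Laurent monomials in $\mu$. Each of our polynomials is a Laurent monomial in $\mu$ times a polynomial in $(t,\mu)$ that is nonzero at $(t_0,0)$.

Hence none of them vanishes on the complex domain
$$|t-t_0|<\rho,\qquad0<|\mu_i|<\rho,$$
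for small $\rho$. The part with $t$ real and $\mu$ positive is connected and eventually contains every path. On this part $v$ is continuous, so it is either identically zero or everywhere a root of $P_1$.

In the second case, the roots of $P_1$ form a finite unramified covering of the domain. After replacing each $\mu_i$ by a suitable root of it, the covering is trivial, and $v$ extends holomorphically to the domain. The usual bounds on roots show that monomial multiples of $v$ and of $1/v$ are bounded near $(t_0,0)$. They extend holomorphically across the coordinate hyperplanes, and their product is a monomial. By unique factorization of holomorphic germs, $v$ is a Laurent monomial in $\mu$ times an analytic function that is nonzero at $(t_0,0)$. Its Taylor expansion gives (3).

Finally, boundedness implies $\theta\ge0$, and $\theta=0$ implies $\alpha=0$. □

### 3.2 Duality and certificates

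**Definition 2** Let $u(s,z)$ be a finite vector of distinct monomials. Let $\mathcal P$ be the open cone of vectors of the same length whose entries at the $s$-free monomials are positive, the other entries being arbitrary. A *$d$-certificate* for a function $K$ is a representation
$$K(s,z)=S(u(s,z)),$$
for some such $u$, with $S$ a form of degree $d$ that is nonnegative on $\mathcal P$.

Note that $u(s,z)\in\mathcal P$. Certificates are preserved by sums and by the substitution $(s,z)\mapsto(-s,1/z)$, where the inverse is taken entrywise.

**Lemma 3** *Let $d\in\{2,3\}$. Let $v:\mathbb R^{m+2}\to\mathbb R^N_+$ and $R:\mathbb R^{m+2}\to\mathcal C_{N,d}$ be semialgebraic and defined over $\mathbb F$. Suppose that*
$$K(s,z)=\lim_{\varepsilon\to0}R(\gamma(\varepsilon))\big[v(\gamma_{s,z}(\varepsilon))\big]$$
*exists and is finite for all rational $(s,z)$. Then $K$ has a $d$-certificate at these points.*

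Proof. By Lemma 2, $R$ and $v$ grow at most like a fixed power of $1/\varepsilon$. So the limits do not change if we replace the entries of $v$ by sufficiently long expansions (3). Write the resulting vector as $A_\varepsilon u(s,z)$, with a real matrix $A_\varepsilon$.

Each row of $A_\varepsilon$ is either zero or, after division by a power of $\varepsilon$, converges to a positive multiple of an $s$-free coordinate. Therefore, on each compact subset of $\mathcal P$, the form
$$S_\varepsilon=R(\gamma(\varepsilon))\circ A_\varepsilon$$
is nonnegative for small $\varepsilon$. Moreover $S_\varepsilon(u(s,z))\to K(s,z)$.

Suppose that $\|S_\varepsilon\|\to\infty$ along a sequence. A limit point $S$ of $S_\varepsilon/\|S_\varepsilon\|$ is nonzero and nonnegative on $\mathcal P$. It vanishes at $u(s,z)$ for all rational $(s,z)$. These points span the whole space, because distinct monomials are linearly independent.

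On the line through two zeros in $\mathcal P$, the form $S$ has two double roots. As $d\le3$, it vanishes on that line. Hence its zeros in $\mathcal P$ form a convex cone that spans the space. This cone has interior points, so $S=0$, a contradiction.

Thus $S_\varepsilon$ is bounded, and any limit point is a certificate. □

**Definition 3** A family of polynomials $K_{t_0}(s,z)$, indexed by $t_0$ in an open interval $I$, is a *blow-up* of a problem if there are a vector $a$ as above and semialgebraic maps $\xi,c$ on $\mathbb R^{m+2}$ such that, for all $t_0\in I$ and all $(s,z)$:

1. $\xi(\gamma_{s,z}(\varepsilon))\in\mathcal X$ for small $\varepsilon$;
2. the objective $c(\gamma(\varepsilon))^\top f$ is nonnegative on $\mathcal X$ for small $\varepsilon$;
3. $c(\gamma(\varepsilon))^\top f(\xi(\gamma_{s,z}(\varepsilon)))\to K_{t_0}(s,z)$.

Here and below, maps are extended by zero where they are undefined.

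**Theorem 1** *Let $d\in\{2,3\}$. If a problem is $d$-approximable, then each of its blow-ups has a member with a $d$-certificate.*

Proof. We first obtain an approximate factorization, without assuming dual attainability. Choose formulations $(\mathcal F_\eta,\pi_\eta)$ of a fixed size $N$ and error $\eta>0$, semialgebraically in $\eta$. For $x\in\mathcal X$ choose $Z(x,\eta)\in\mathcal F_\eta$ with $\|\pi_\eta Z(x,\eta)-f(x)\|\le2\eta$.

Let $c^\top f\ge0$ on $\mathcal X$, and put $\mathcal L=\{(Z,\tau):\mathcal A_\eta Z=\tau b_\eta\}$. The functional
$$(Z,\tau)\mapsto c^\top\pi_\eta Z+\tau\eta\|c\|$$
is nonnegative on $\mathcal L\cap(\mathcal K_{N,d}\times\mathbb R_+)$. For $\tau>0$ this follows from (2). For $\tau=0$ it holds because $Z$ is then a recession direction of $\mathcal F_\eta$.

Hence the functional lies in the closure of $(\mathcal K_{N,d}^*\times\mathbb R_+)+\mathcal L^\perp$. For every $\nu>0$ there are therefore $W\in\mathcal K_{N,d}^*$ and $w_0\ge0$, depending only on $(c,\eta,\nu)$, such that for all $x\in\mathcal X$
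$$|c^\top f(x)-\langle W,Z(x,\eta)\rangle-w_0|\le3\eta\|c\|+\nu(1+\|Z(x,\eta)\|).\tag{4}$$
By Carathéodory's theorem, the completely positive components of $Z$ and $W$ are sums of a bounded number of tensors $v^{\otimes d}$ with $v\ge0$. Make all these choices semialgebraically.

Let $\mathbb F$ be a countable field over which these maps, and $f,\xi,c$, are defined. Take $t_0\in I$ transcendental over $\mathbb F$. In (4) substitute
$$x=\xi(\gamma_{s,z}),\qquad c=c(\gamma),\qquad\eta=\varepsilon^M,\qquad\nu=\varepsilon^{M'}.$$
By Lemma 2 we can choose the integer $M$, and then $M'$, so that the right side tends to zero for every $(s,z)$. Consequently
$$K_{t_0}(s,z)=\sum_iR_i(\gamma)\big[v_i(\gamma_{s,z})\big]+\sum_iR'_i(\gamma_{s,z})\big[v'_i(\gamma)\big]+o(1).\tag{5}$$
The sums are finite, the forms $R_i,R_i'$ are copositive, and the vectors $v_i,v_i'$ are nonnegative. All are semialgebraic and defined over $\mathbb F$. The term $w_0=w_0\cdot1^d$ is included in the first sum.

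Fix a rational point $(s,z)$. The map
$$(t,y,\varepsilon)\mapsto(t+\varepsilon s,\ y_1z_1,\dots,y_mz_m,\ \varepsilon)$$
is defined over $\mathbb Q$. It sends $\gamma$ to $\gamma_{s,z}$, and $\gamma_{-s,1/z}$ to $\gamma$. So each term of (5) is the value along $\gamma$ of a semialgebraic function defined over $\mathbb F$.

The terms are nonnegative, hence bounded. By Lemma 2 each converges, and its limit does not change when $\gamma$ is replaced by $\gamma_{-s,1/z}$. A term of the second sum thus has the same limit as
$$R_i'(\gamma)\big[v_i'(\gamma_{-s,1/z})\big].$$
Lemma 3 now gives a certificate for the limit of every term. Their sum is a certificate for $K_{t_0}$ at rational points, and by continuity at all points. □

### 3.3 Two polynomials without certificates

The Horn form, with indices modulo five, is
$$H(z_0,\dots,z_4)=\Big(\sum_jz_j\Big)^2-4\sum_jz_jz_{j+1}.$$
It is copositive; see [5, Example 3.4]. For $z=(z_1,\dots,z_4)$ we have $H(z_0,z)=z_0^2+2z_0\beta(z)+H_0(z)$, where
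$$\beta(z)=-z_1+z_2+z_3-z_4,\qquad H_0(z)=(z_1-z_2+z_3-z_4)^2+4z_1z_4.$$
The next lemma restates the argument reproduced in that example.

**Lemma 4** *Let $J=\{1,\dots,4\}$ or $J=\{0,\dots,4\}$, and let $H_J$ be $H_0$ or $H$, respectively. Let $g$ be a fractional polynomial with $g^2\le\kappa H_J$ on the open orthant. Then $g$ extends continuously to the closed orthant, and*
$$g(e_{j-1})=-g(e_j)=g(e_{j+1})\quad\text{whenever }j-1,j,j+1\in J.$$

Proof. Scale each $z_j$ by $\tau^{w_j}$ and let $\tau\to\infty$. This shows that each exponent $\alpha$ of $g$ satisfies $w^\top\alpha\le\max_jw_j$ for all real vectors $w$. Hence $\alpha\ge0$ and $e^\top\alpha=1$, which gives the extension.

On the face with indices $j-1,j,j+1$, the Horn form is $(z_{j-1}-z_j+z_{j+1})^2$. Substitute $z_i=x_i^L$, where $L$ clears the denominators of the exponents. Then $g$ becomes a form of degree $L$ that vanishes at infinitely many points of the irreducible projective curve $x_{j-1}^L-x_j^L+x_{j+1}^L=0$. So it is a constant multiple of the equation of this curve. □

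**Lemma 5** *For $z\in\mathbb R^4$ put $w=z-e$ and $\tau=z_5-1$. Define*
$$Q=-5-2e^\top w+5\tau+44(\|w\|^2+\tau^2),\qquad G(z,z_5)=H(1,z)+z_5Q.$$
*Then $G$ is nonnegative on $\mathbb R^5_+$ and has no 2-certificate.*

Proof. Since $H(1,z)=5+2e^\top w+H_0(w)$, we have
$$G=H_0(w)-2\tau e^\top w+5\tau^2+44z_5(\|w\|^2+\tau^2)\ge(44z_5-3)(\|w\|^2+\tau^2).$$
This proves nonnegativity for $z_5\ge\frac12$. For $0\le z_5\le\frac12$ we have $Q\ge1-4\|w\|+44\|w\|^2>0$, and $H(1,z)\ge0$.

The polynomial $G$ vanishes at the all-ones vector. The quadratic form of a 2-certificate would therefore have a zero in the open cone $\mathcal P$, so it would be positive-semidefinite. Setting $s=0$, we see that $G$ would be a sum of squares of fractional polynomials.

These polynomials stay bounded as $z_5\to0$, so they contain no negative power of $z_5$. Setting $z_5=0$ and homogenizing gives $H=\sum g_i^2$ with fractional polynomials $g_i$. By Lemma 4, the values $g_i(e_j)$ change sign at each step around a cycle of length five. Hence they vanish, which contradicts $H(e_j)=1$. □

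**Lemma 6** *For $\kappa,\lambda>0$, the polynomial*
$$K(s,z)=\kappa s^4+2s^2\beta(z)+\lambda H_0(z)\tag{6}$$
*has no 3-certificate.*

Proof. Let $S$ be the form of a certificate. Split its variables as $(u',u'')$, where $u'$ corresponds to the $s$-free monomials. For fixed $u'>0$, the polynomial $S(u',\cdot)$ is nonnegative on the whole space and has degree at most three. So it has degree at most two, and its matrix with respect to $(1,u'')$ is positive-semidefinite. The entries of this matrix are polynomials in $u'$.

Substitute the monomials and collect powers of $s$. This gives
$$K(s,z)=\sum_{i,j=0}^L\Gamma_{ij}(z)s^{i+j},\qquad\Gamma(z)\succeq0\quad\text{for }z>0,$$
with fractional polynomials $\Gamma_{ij}$. If $L>2$, then $\Gamma_{LL}=0$, so the last row vanishes. Hence we may take $L=2$, and then
$$\Gamma_{22}=\kappa,\qquad\Gamma_{00}=\lambda H_0,\qquad2\Gamma_{02}+\Gamma_{11}=2\beta.$$
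Thus $g=\Gamma_{02}$ satisfies $g^2\le\kappa\lambda H_0$ and $g\le\beta$. By Lemma 4, the first inequality gives $g(e_1)=-g(e_4)$. The second gives $g(e_1)\le-1$ and $g(e_4)\le-1$, a contradiction. □

## 4 The order of the Multi-Ratio Quadratic Problem

### 4.1 Coordinates near a face

Let $\Phi_0$ be a nonempty face of $\mathcal T$ of codimension at least four. Choose a strictly increasing chain of faces $\Phi_0\subset\dots\subset\Phi_4$ and points $b_j\in\Phi_j\setminus\Phi_{j-1}$. Choose affine functions $h_1,\dots,h_4$ such that $h_j$ is nonnegative on $\mathcal T$, vanishes there exactly on $\Phi_{j-1}$, and satisfies $h_j(b_j)=1$. Then $h_j(b_i)=0$ for $i<j$.

For $b\in\Phi_0$ put
$$\chi(b,y)=\Big(1-\sum_{i=1}^4y_i\Big)b+\sum_{i=1}^4y_ib_i.$$
Suppose that $0<a_1<\dots<a_4$ and $y_j=\varepsilon^{a_j}z_j$. For small $\varepsilon$, uniformly in $b$,
$$\chi(b,y)\in\mathcal T,\qquad\chi(b,y)=b+O(\varepsilon^{a_1}),\qquad h_j(\chi(b,y))=\varepsilon^{a_j}(z_j+o(1)).\tag{7}$$

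### 4.2 Denominators with a common factor

**Proposition 2** *If $n\ge5$ and $\delta=3$, then the MRQP is not 2-approximable.*

Proof. After renumbering, $\bar p_1=\ell_0\ell_1$ and $\bar p_2=\ell_0\ell_2$. The $\ell_i$ are linear forms, which we may take positive on $\mathcal T$, and $\ell_1,\ell_2$ are not proportional.

The homogenized objectives are constant on rays. So we may replace $\mathcal T$ by the section $\ell_2=1$ of the cone over $\mathcal T$. On this polytope, $h=\ell_1-\min_{\mathcal T}\ell_1$ is affine, nonnegative and nonconstant. Every function in $(\mathcal Q+h\mathcal Q)/\bar p_1$ is an objective.

Some edge $\Phi_0$ joins a vertex $b_0$ with $h(b_0)=0$ to a vertex with $h>0$. Apply Subsection 4.1 to this edge, and let $b(y_5)$ be the point of its line at which $h=y_5$. Take $m=5$ and $0<a_5<a_1<\dots<a_4$. Use the points $\xi=\chi(b(y_5),y)$ and the objectives
$$\frac1{\bar p_1}\,G\Big(\frac{h_1}{y_1},\dots,\frac{h_4}{y_4},\frac h{y_5}\Big).$$
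They belong to $(\mathcal Q+h\mathcal Q)/\bar p_1$ and are nonnegative by Lemma 5.

By (7), we obtain a blow-up all of whose members equal $G/\bar p_1(b_0)$. Lemma 5 and Theorem 1 give the result. □

### 4.3 Coprime denominators

**Proposition 3** *Let $g_1,g_2$ be quadratic forms and $p$ a polynomial, all positive on $\mathcal T$. Suppose that:*

1. *every function in $(g_1\mathcal Q+g_2\mathcal Q)/p$ is an objective of the MRQP;*
2. *a face $\Phi_0$ of codimension at least four contains a segment of a line $\Lambda$, and $g_1,g_2$ restrict to coprime binary forms on $\Lambda$.*

*Then the MRQP is not 3-approximable.*

Proof. Apply Subsection 4.1, and let $A$ be the affine hull of $\Lambda,b_1,\dots,b_4$. The squared distance to $A$, divided by $p_1$, is an objective. By Lemma 1 it suffices to treat the restriction to $\mathcal T\cap A$.

Let $t$ be an affine function that is nonconstant on $\Lambda$. Then $(t,h_1,\dots,h_4)$ are coordinates on $A$, and $\Lambda$ is given by $h_1=\dots=h_4=0$. Write the open segment as $\{b(t):t\in I\}$, and put $\sigma=\sum_jh_j$.

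The resultant of $g_1,g_2$ on $\Lambda$ is nonzero. So every polynomial in $t$ of degree at most three equals $g_1l_1+g_2l_2$ on $\Lambda$, with affine $l_1,l_2$ depending linearly on that polynomial. For $t'\in I$ we thus find
$$B=g_1l_1+g_2l_2,\qquad C\in g_1\mathcal Q+g_2\mathcal Q,$$
depending polynomially on $t'$, which equal $(t-t')^2$ and $(t-t')^4$ on $\Lambda$.

On $\mathcal T\cap A$ they differ from these powers by $O(\sigma)$, uniformly in $t'$. Add a large fixed multiple of $g_2\sigma$ to each, which preserves their form. Then, for some constant $L$,
$$0\le B-(t-t')^2\le L\sigma,\qquad\sigma\le C-(t-t')^4\le L\sigma.\tag{8}$$
Since $\sigma$ is bounded and $g_2$ is positive, there is a constant $\kappa>0$ with $B^2\le\kappa g_2C$ on $\mathcal T\cap A$.

For parameters $(t',y,\varepsilon)$ with $y>0$, put $\zeta_j=\varepsilon^2h_j/y_j$ and
$$F=\kappa C+2B\beta(\zeta)+g_2H_0(\zeta).$$
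This polynomial lies in $g_1\mathcal Q+g_2\mathcal Q$. It is nonnegative on $\mathcal T\cap A$, because
$$F=g_2H(B/g_2,\zeta)+(\kappa C-B^2/g_2).$$

Take $m=4$ and $4<a_1<\dots<a_4$. Use the points $\xi=\chi(b(t),y)$ and the objectives $F/(\varepsilon^4p)$. With the parameters on $\gamma$ and the point on $\gamma_{s,z}$, relations (7) and (8) give
$$B/\varepsilon^2\to s^2,\qquad C/\varepsilon^4\to s^4,\qquad\zeta/\varepsilon^2\to z.$$
We obtain the blow-up
$$K_{t_0}(s,z)=\frac{\kappa s^4+2s^2\beta(z)+g_2(b(t_0))H_0(z)}{p(b(t_0))}.$$
By Lemma 6 no member has a 3-certificate, and Theorem 1 applies. □

The next lemma will supply the required line.

**Lemma 7** *Let $g_1,g_2$ be coprime quadratic forms that are positive on a polytope of dimension $n\ge4$. Then their restrictions to some facet are coprime.*

Proof. Their common complex zero set in projective space has pure codimension two. By Bézout's theorem, the degrees of its irreducible components sum to at most four. If the restrictions to a hyperplane have a common factor, then the hyperplane contains a component.

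For a component $Y$, let $W_Y$ be the space of linear forms vanishing on $Y$. It has dimension two if $Y$ is linear, and at most one otherwise. The homogeneous facet equations span a space of dimension $n+1\ge5$. So it suffices to prove that $\dim\sum_YW_Y\le4$.

Suppose that $W_Y\cap W_{Y'}=0$ for two linear components. Then $g_1,g_2$ are bilinear in the variables of $W_Y$ and $W_{Y'}$. They depend only on these four variables, so the space of every component lies in $W_Y+W_{Y'}$.

Otherwise the two-dimensional spaces $W_Y$ meet pairwise. With at most three components, the sum has dimension at most $2+1+1$. With four components, all are linear. Their four spaces then lie in a three-dimensional space or share a nonzero form $\ell$. In the latter case $g_1$ and $g_2$ vanish on four distinct hyperplanes of $\{\ell=0\}$. Then $\ell$ divides both, contrary to coprimality. □

**Theorem 2** *Let $\mathcal T$ be a polytope of dimension at least seven, and let $p_1,\dots,p_k$ have degree at most two and be positive on $\mathcal T$. Then the order of the MRQP (1) is*
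$$\min\{\delta,4\}.$$
*The problem is not $d$-approximable for any $d$ with $2\le d<\min\{\delta,4\}$. If $\delta=3$, dimension five suffices.*

Proof. Proposition 1 gives the upper bound, and Proposition 2 settles $\delta=3$. Let $\delta\ge4$, and discard denominators proportional to earlier ones.

We first find coprime forms satisfying hypothesis 1 of Proposition 3. If two of the $\bar p_i$ are coprime, take them as $g_1,g_2$, and take their product as $p$.

Otherwise each $\bar p_i$ is a product of two positive linear forms, and any two share a factor. Regard the $\bar p_i$ as edges of a graph on these factors, with loops allowed. Edges that meet pairwise either have a common vertex or form a triangle. A triangle gives $\delta=3$. Hence $\bar p_i=\ell_0\ell_i$, where $\ell_1,\dots,\ell_k$ are pairwise not proportional and $k=\delta-1\ge3$. Take
$$g_1=\ell_2\ell_3,\qquad g_2=\ell_1(\ell_2+\ell_3),\qquad p=\ell_0\ell_1\ell_2\ell_3.$$
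Then $g_1,g_2$ are coprime, $g_1/p=1/\bar p_1$, and $g_2/p=1/\bar p_2+1/\bar p_3$.

Repeated use of Lemma 7 gives a three-dimensional face on which $g_1,g_2$ are coprime. It has codimension at least four. In its complex projective hull the common zeros form a curve, which a generic line avoids. Pairs of relative interior points of the face are Zariski dense, so some such line passes through two of them. Proposition 3 now applies. □

### 4.4 Applications: regularized least squares and tensor cones

The denominators $1$ and $1+\|x\|^2$ of Tikhonov-penalized total least squares have the homogenizations $x_0^2$ and $x_0^2+\|x\|^2$. These are coprime on every real line, so Proposition 3 applies to any edge. With arbitrary quadratic numerators, this pair therefore has order four on every polytope of dimension at least five.

The results also separate the cones themselves.

**Corollary 1** *The cone $\mathcal C^*_{6,3}$ is not a linear image of an affine section of any $\mathcal K_{N,2}$. The cone $\mathcal C^*_{6,4}$ is not a linear image of an affine section of any $\mathcal K_{N,3}$.*

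Proof. Take $\mathcal T=\{x\in\mathbb R^5_+:e^\top x\le1\}$. By Proposition 1(a), the denominators $1,\,1+x_1$ admit an exact formulation over $\mathcal C^*_{6,3}$. The denominators $1,\,1+\|x\|^2$ admit one over $\mathcal C^*_{6,4}$. The stated representations would contradict Propositions 2 and 3, respectively. □

## 5 Side constraints and approximate formulations

### 5.1 One ratio with a side constraint

Let $\mathcal S\subset\mathbb R^l$ be compact and semialgebraic. Consider
$$\min\{q(x,x')/p(x,x'):(x,x')\in\mathcal T,\ x\in\mathcal S\},\qquad q\in\mathcal Q.\tag{9}$$
Here $\mathcal T$ is a polytope, not necessarily of full dimension, and $p\in\mathcal Q$ is fixed and positive on $\mathcal T$. We assume that the feasible set is nonempty.

**Lemma 8** *Suppose that $\mathcal S$ is not a finite union of polytopes. Then there are a polytope $P$, affine functions $t,w$, and an analytic semialgebraic function $\varphi$ with $\varphi''>0$ on the nondegenerate interval $t(P)$, such that:*

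1. *a continuous semialgebraic arc $x(t)$, parametrized by $t\in t(P)$, lies in $\mathcal S\cap P$ and satisfies $w=\varphi(t)$;*
2. *either $w\ge\varphi(t)$ on $\mathcal S\cap P$, or $w\le\varphi(t)$ on $\mathcal S\cap P$.*

Proof. We use induction on $l$; the hypothesis cannot hold for $l\le1$. We may therefore assume that every hyperplane section of $\mathcal S$ is a finite union of polytopes.

Then $\partial\mathcal S$ is not covered by finitely many hyperplanes. Otherwise $\mathcal S$ would be the union of its sections by those hyperplanes and of the closures of some bounded cells of their arrangement.

Partition $\partial\mathcal S$ into finitely many connected analytic semialgebraic manifolds. Among those contained in no hyperplane, choose $Y$ of largest dimension $j$. Each piece of larger dimension lies in a hyperplane, which meets $Y$ in dimension less than $j$. The closure of each remaining piece also meets $Y$ in dimension less than $j$. Hence $\partial\mathcal S$ coincides with $Y$ near some point of $Y$.

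In a small box $U$ around such a point, and in suitable affine coordinates, $Y$ is an analytic graph over $(x_1,\dots,x_j)$. Its last component is not affine on any open set. After moving the point and changing coordinates, we may assume that this component has positive second derivative in $x_1$.

The set $U\setminus Y$ has one component if $j<l-1$, and two if $j=l-1$. Each component is contained in $\mathcal S$ or disjoint from it. Not all are contained in it, as $Y\subset\partial\mathcal S$. So $\mathcal S\cap U$ is either the graph or the closed region on one side of it.

Take $t=x_1$ and $w=x_l$. Let $P$ be a closed box in $U$ on which $x_2,\dots,x_j$ are fixed, with the range of $x_1$ so short that the graph stays in $P$. □

**Theorem 3** *Let $\mathcal S$ be compact and semialgebraic.*

*(a) If $\mathcal S$ is a finite union of polytopes, then every problem (9) has order two.*

*(b) Otherwise there is a polytope $P$ such that, for $\mathcal T=P\times[0,1]^4$ and every $p\in\mathcal Q$ positive on $\mathcal T$, problem (9) has order four and is not 3-approximable.*

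Proof. Part (a) and the upper bound in (b) follow from Proposition 1. For the lower bound use Lemma 8, and let $I$ be the interior of $t(P)$. For parameters $(t',y,\varepsilon)$ with $t'\in I$ and $y>0$, define the affine functions
$$\tau=t-t',\qquad r=\frac{2\big(w-\varphi(t')-\varphi'(t')\tau\big)}{\varphi''(t')},\qquad\zeta_j=\frac{\varepsilon^2x'_j}{y_j}.$$
On the arc, $r$ takes the value $\rho=\tau^2+\kappa\tau^3+O(\tau^4)$, where $\kappa=\varphi'''(t')/(3\varphi''(t'))$. This estimate is uniform in $t'$.

If $w\ge\varphi(t)$ on $\mathcal S\cap P$, then $r\ge0$ there. So the quadratic function $F=H(r,\zeta)$ is nonnegative on the feasible set.

Suppose instead that $w\le\varphi(t)$, so that $r\le\rho$. Choose a constant $L\ge\sup\kappa^2/4$, and shorten $I$ by cutting $P$, so that
$$|\tau^2+\kappa\tau\rho-\rho|\le L\rho^2,\qquad|\kappa\tau|+2L\rho\le1.$$
Put $g=\tau^2+\kappa\tau r+Lr^2-r$. For $r\le0$ we have $g\ge|r|$. For $0\le r\le\rho$ we have
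$$g\ge(\rho-r)\big(1-\kappa\tau-L(\rho+r)\big)\ge0.$$
On the arc, $g=O(\tau^4)$. With $\lambda=2\varepsilon^2\sum_j1/y_j$, we have $H(r,\zeta)\ge-\lambda|r|$ whenever $x'\in[0,1]^4$. Hence the quadratic function $F=H(r,\zeta)+\lambda g$ is nonnegative on the feasible set.

In both cases take $m=4$ and $0<a_j<2$, so that $\lambda\to0$ along $\gamma$. The points $\xi=(x(t),y)$ and the objectives $F/(\varepsilon^4p)$ give the blow-up
$$K_{t_0}(s,z)=H(s^2,z)/p(x(t_0),0).$$
This is a positive multiple of a polynomial of the form (6). Lemma 6 and Theorem 1 complete the proof. □

### 5.2 Lower bounds on the size of approximations

**Theorem 4** *Fix $d\in\{2,3\}$ and a problem defined over $\mathbb Q$ that is not $d$-approximable. There is $\kappa>0$ such that, for small $\eta>0$, every formulation of order $d$ and error $\eta$ has size at least $(\log\log(1/\eta))^\kappa$. The formulation may have arbitrary real coefficients.*

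Proof. Let $\eta_N>0$ be the infimum of the errors of formulations of size $N$. By Carathéodory's theorem, the set of attainable errors is described by a first-order formula over $\mathbb Q$ of length polynomial in $N$. Its degrees and its number of quantifier alternations are bounded.

Quantifier elimination [3, Theorem 14.16] describes this set by univariate integer polynomials whose degrees and coefficient bit sizes are at most $2^{\operatorname{poly}(N)}$. The endpoint $\eta_N$ is a nonzero root of one of them. Cauchy's bound gives $\eta_N\ge2^{-2^{\operatorname{poly}(N)}}$. □

## 6 Conclusions

For sums of quadratic ratios over polytopes of dimension at least seven, the least order of an exact conic formulation is determined by the common denominator. Clearing denominators gives the optimal order up to degree four, and order four suffices beyond that. For one ratio, the compact semialgebraic side constraints that preserve a matrix formulation under all bounded linear constraints are exactly the finite unions of polytopes.

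The lower bounds concern formulations that serve all quadratic numerators with one feasible set. They do not exclude formulations for a single instance or for restricted numerators. We have not completed the classification below dimension seven, and we do not know whether the growth rate in Theorem 4 is optimal.
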